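# Accurate singular values imply accurate singular vectors under polynomial perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative accuracy of eigenvalues or singular values and the accuracy of the corresponding vectors are usually established by separate analyses. In this paper, we derive the second from the first when the perturbations enter polynomially. Let the entries of a real matrix of rank $r$ be polynomials of degree at most $d$ in some data. Suppose that, for every $\eta\le1/\kappa$, a change of size $\eta$ in the data changes each singular value by a relative amount at most $\kappa\eta$. We prove that all sufficiently small changes in the data are then multiplicative perturbations of size $O(r(d+\log r)\kappa\eta)$. Hence the singular vectors, and the eigenvectors of symmetric matrices, satisfy relative gap bounds, also for clusters. The factor $r(d+\log r)$ is optimal up to a constant.

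We prove a similar implication for algorithms that reduce a matrix by orthogonal transformations, in steps that are polynomial in their rounding errors. A singular value error bound that holds in the standard model for all unit roundoffs up to $1/\kappa$ implies a small multiplicative backward error. In particular, whenever the mixed-precision Jacobi algorithm satisfies such a bound for the eigenvalues of a nonsingular symmetric matrix, definite or not, its computed eigenvectors satisfy relative gap bounds.

## 1. Introduction

Algorithms with high relative accuracy compute even the smallest eigenvalues of a symmetric matrix, or singular values of a general matrix, with a small relative error. The matching property for the vectors is an error bound inversely proportional to a relative gap. The two properties have been proved one at a time. Demmel and Kahan [6] analyzed the singular values computed by their bidiagonal QR algorithm, and Deift, Demmel, Li, and Tomei [3] then analyzed the vectors. Demmel and Veselić [7] treated the values and vectors computed by Jacobi algorithms in separate theorems.

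For mixed-precision Jacobi algorithms, the values were analyzed in [12] and [17]. Zhou, Tisseur, and Webb [18] observe that those analyses leave the vectors open. They supply vector bounds for positive definite matrices with simple eigenvalues and for full-rank matrices with simple singular values. This raises the question of whether accurate values already force accurate vectors.

The usual route to both properties is to exhibit a multiplicative perturbation,
$$
\widetilde A=(I+E)A(I+F),\qquad \|E\|,\|F\|\le\varepsilon, \tag{1.1}
$$
and to apply the theory of Eisenstat and Ipsen [10] or Li [14]. Dopico and Moro [9] showed that the one-sided Jacobi algorithm has a backward error of this form. Demmel et al. [5] showed that an accurate rank-revealing decomposition suffices for an accurate singular value decomposition (SVD).

Less is known in the opposite direction. An accurate determinant is clearly necessary; see [4]. One case of a converse is also elementary: if $A$ is positive definite and $A\pm\Delta/\varepsilon$ are positive semidefinite, then $\|A^{-1/2}\Delta A^{-1/2}\|\le\varepsilon$. That argument needs both definiteness and affine dependence on the data. We know of no general converse.

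To measure the errors, we fix an SVD or a spectral decomposition of $A$, with the values in decreasing order. For an index set $J$, let $\mathcal U_J$, $\mathcal V_J$, and $\mathcal Q_J$ be the spans of the left singular vectors, right singular vectors, and eigenvectors with indices in $J$. We bound $\sin\angle(y,\mathcal S)=\operatorname{dist}(y,\mathcal S)/\|y\|$ in terms of the relative gap
$$
\operatorname{rg}(j,J)=\min\Big\{1,\ \min_{i\notin J}\frac{|\lambda_i-\lambda_j|}{|\lambda_i|+|\lambda_j|}\Big\},\qquad j\in J .
$$
We always assume that $\lambda_j\neq0$ and $\operatorname{rg}(j,J)>0$. For singular vectors, $\sigma_i$ replaces $\lambda_i$ and $J\subseteq\{1,\dots,\operatorname{rank}A\}$. The choice $J=\{j\}$ gives the error measure of [18], and for singular values the gap is then within a factor $4$ of the one used there. Larger sets $J$ cover clusters and multiple values. Matrices are real, $\|\cdot\|$ is the 2-norm for matrices, and logarithms are natural.

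Some hypothesis is needed for a converse, since conjugating $\operatorname{diag}(2,1)$ by a rotation changes its eigenvectors and leaves its eigenvalues fixed. Polynomial dependence is enough. Our contributions are as follows.

1. Suppose the entries of $A(x)$ are polynomials of degree at most $d$, and the singular values have relative errors at most $\kappa\|x\|$ for all $\|x\|\le1/\kappa$. Then (1.1) holds for small $x$ with $\varepsilon=O(r(d+\log r)\kappa\|x\|)$, where $r=\operatorname{rank}A(0)$ (Theorem 2.2). For such data, multiplicative perturbation is therefore the only way in which high relative accuracy can arise.
2. Suppose an algorithm applies orthogonal transformations, and step $s$ has degree $d_s$ in its rounding errors. An error bound $\kappa\eta$ for the singular values, valid for all error levels $\eta\le1/\kappa$, gives a multiplicative backward error $O(r\sum_s(d_s+\log r)\kappa u)$ at precision $u$ (Theorem 3.2). For the mixed-precision Jacobi algorithm, this converts an eigenvalue bound of that form into an eigenvector bound, without assuming definiteness or simple eigenvalues (Corollary 3.3).
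3. The factor $r(d+\log r)$ in the first result is optimal up to a constant, even for well-separated singular values (Theorem 4.1).

The hypotheses concern a range of perturbation sizes. A first-order bound on the values does not suffice, and neither does accuracy of the smallest values alone.

Section 2 treats perturbations of the data and section 3 treats rounding errors. Section 4 contains the lower bound and examples that explain the hypotheses, and section 5 concludes. Two auxiliary lemmas are proved in the appendices.

## 2. Accuracy of the vectors determined by the data

We prove in Theorem 2.2 that data which determine the $p$ largest singular values also determine the associated vectors. The dimensions of the matrix do not enter the bound.

### 2.1. Parametrized matrices and assumptions

Let $C_k(A)$ be the $k$th compound of $A$, that is, the matrix of its $k\times k$ minors. We use the standard identities
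$$
C_k(AB)=C_k(A)C_k(B),\qquad \|C_k(A)\|=\pi_k(A):=\sigma_1(A)\cdots\sigma_k(A),
$$
and set $\pi_0=1$. The change $x$ in the data belongs to a finite-dimensional real normed space. For example, $\|x\|$ may be the largest relative change in any parameter.

**Assumption 2.1.** *Let $\kappa>0$ and $d\ge1$. Let $A(x)\in\mathbb R^{m\times n}$ be defined for $\|x\|\le1/\kappa$, write $A=A(0)$, and let $1\le p\le r=\operatorname{rank}A$.*

*(A1) The entries of $A(x)$ are polynomials of total degree at most $d$. Alternatively, for each $h$ with $\|h\|=1/\kappa$, the function $t\mapsto A(th)$ extends holomorphically to a neighborhood of the closed unit disk, and its norm on that disk is at most $e^{2d}\sigma_p(A)$.*

*(A2) $\pi_k(A(x))\le e^{1+k\kappa\|x\|}\,\pi_k(A)$ for $1\le k\le p$ and $\|x\|\le1/\kappa$.*

Condition (A2) holds if $\sigma_j(A(x))\le e^{1/p+\kappa\|x\|}\sigma_j(A)$ for $j\le p$. In particular, it holds if these singular values have relative errors at most $\kappa\|x\|$. We write
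$$
L=p(d+\log p),\qquad c_0=4000,
$$
and make no attempt to optimize $c_0$. Our main result is the following theorem, which is proved in section 2.2.

**Theorem 2.2.** *If Assumption 2.1 holds and $\varepsilon:=c_0L\kappa\|x\|\le1$, then*
$$
A(x)=(I+E)(A+R)(I+F),\qquad \|E\|,\|F\|\le\varepsilon,\quad \|R\|\le\varepsilon\,\sigma_p(A). \tag{2.1}
$$
*If $p=r$ and $\operatorname{rank}A(y)\le r$ for all $\|y\|\le1/\kappa$, then we can take $R=0$. For $j\le p$, the $j$th singular vectors of $A(x)$ satisfy*
$$
\max\big\{\sin\angle(u_j(x),\mathcal U_J),\ \sin\angle(v_j(x),\mathcal V_J)\big\}\le\frac{15\,\varepsilon}{\operatorname{rg}(j,J)}. \tag{2.2}
$$
*If $A(\cdot)$ is symmetric, then we can also take $F=E^T$ and $R=R^T$. In that case, whenever $|\lambda_j(A)|\ge\sigma_p(A)$, the $j$th eigenvector of $A(x)$ satisfies $\sin\angle(q_j(x),\mathcal Q_J)\le10\,\varepsilon/\operatorname{rg}(j,J)$.*

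The rank condition is automatic if $A$ has full rank. It also holds if all singular values, including the zero ones, have bounded relative errors.

**Remark 2.3.** If $R=0$ and $A=U\Sigma V^T$, then $A(x)=\big((I+E)U\big)\Sigma\big((I+F)^TV\big)^T$. Thus polynomial data that determine the singular values also determine a rank-revealing decomposition. In this sense the sufficient condition of [5] is necessary.

The alternative in (A1) admits divisions and square roots whose singularities lie outside the disk. If $\|A(zh)\|\le2\|A\|$ on the disk, then we can take $d=1+\frac12\log(\sigma_1/\sigma_p)$, so the conditioning of $A$ enters only through its logarithm.

**Remark 2.4.** To illustrate (A2), let $A$ be a product of $\ell$ nonnegative bidiagonal matrices, and let $x$ hold the relative changes in their entries, with the maximum norm. By the Cauchy–Binet formula, $0\le C_k(A(x))\le(1+\|x\|)^{k\ell}C_k(A)$ entrywise for $\|x\|\le1$. So Theorem 2.2 applies with $\kappa=d=\ell$ and $p=r$, and it gives $R=0$.

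### 2.2. Bounding the multiplicative perturbation

The singular vectors of $A$ are encoded in the dominant singular vectors of its compounds. Assumption (A2) bounds the norms of the compounds, and an inequality of Bernstein type then bounds their derivatives. We convert these bounds into an infinitesimal version of (2.1), which we integrate.

#### 2.2.1. Bounding the derivatives of the compounds

Fix $h$ with $\|h\|=1/\kappa$, and let
$$
G(t)=A(th),\qquad f_k(t)=C_k(G(t))/\pi_k(A).
$$

**Lemma 2.5.** *Under Assumption 2.1, $\|f_k'(t)\|\le89L$ for $1\le k\le p$ and $0\le t\le1/(12L)$.*

*Proof.* By (A2), $\|f_k(t)\|\le e^{1+k|t|}$ on $[-1,1]$. We first show that
$$
\|f_k(z)\|\le e^{1+2kd},\qquad |z|\le1. \tag{2.3}
$$
In the holomorphic case of (A1), this follows from $\|C_k(G(z))\|\le\|G(z)\|^k$ and $\pi_k(A)\ge\sigma_p(A)^k$.

In the polynomial case we use Bernstein's lemma [15, Thm. 5.5.7]. It states that a polynomial of degree at most $N$ and modulus at most $1$ on $[-1,1]$ has modulus at most $\varrho^N$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho$. The ellipse with $\varrho=1+\sqrt2<e$ contains the unit disk. Applying the lemma to $a^*f_k(z)b$ for unit vectors $a,b$ gives $\|f_k(z)\|\le e^{1+k+kd}$, and hence (2.3).

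Next we use a two-constants argument on the upper half disk. With $z=\rho e^{i\theta}$, define the harmonic functions
$$
g(z)=\operatorname{Re}\Big(z+\frac{2i}{\pi}z\log z\Big)
=\rho\Big[\Big(1-\frac{2\theta}{\pi}\Big)\cos\theta+\frac2\pi\sin\theta\,\log\frac1\rho\Big],
\qquad
w(z)=\frac4\pi\operatorname{Im}\operatorname{artanh}z .
$$
Both are nonnegative. On $(-1,1)$ we have $g(t)=|t|$ and $w(t)=0$, while $w=1$ on the open semicircle. The subharmonic function $\log\|f_k\|-1-kg-2kd\,w$ therefore has upper limit at most $0$ at every boundary point. By the maximum principle it is nonpositive.

For $\rho\le1/6$ we have $g\le\rho(1+\log(1/\rho))$ and $w\le1.4\rho$, so
$$
\log\|f_k(z)\|\le1+p\rho\big(2.8d+1+\log(1/\rho)\big).
$$
The same bound holds in the lower half disk by symmetry. Its right-hand side increases with $\rho$. Put $\ell=d+\log p\ge1$ and $\rho=1/(6L)=1/(6p\ell)$. Since $1+\log\ell\le\ell$,
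$$
2.8d+1+\log(1/\rho)\le2.8d+\log p+\log6+\ell\le5.6\,\ell .
$$
Thus $\|f_k(z)\|\le e^2$ for $|z|\le1/(6L)$. Cauchy's estimate on a disk of radius $1/(12L)$ about $t$ gives $\|f_k'(t)\|\le12e^2L\le89L$. ∎

#### 2.2.2. From compounds to multiplicative perturbations

We need the following matrix form of Arveson's distance formula [1, Thm. 1.1].

**Theorem 2.6.** *If the strictly upper triangular part of an $n\times n$ matrix $Y$ is prescribed, then the remaining entries can be chosen so that $\|Y\|=\max_k\|Y(1{:}k,\,k{+}1{:}n)\|$.*

Write $D_k(A,B)=\frac{d}{dt}C_k(A+tB)\big|_{t=0}$.

**Lemma 2.7.** *Let $A,B\in\mathbb R^{m\times n}$ and $1\le p\le\operatorname{rank}A$. Suppose that $\|D_k(A,B)\|\le\nu\,\pi_k(A)$ for $1\le k\le p$. Then*
$$
B=XA+AY+R,\qquad \|X\|,\|Y\|\le11\nu,\quad\|R\|\le16\nu\,\sigma_p(A).
$$
*If $p=\operatorname{rank}A$, and either $p=\min(m,n)$ or $D_{p+1}(A,B)=0$, then $R=0$.*

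*Proof.* Compounds of orthogonal matrices are orthogonal, so we may assume that $A=\Sigma$ is diagonal, with diagonal $\sigma_1\ge\sigma_2\ge\cdots$. Let $[k]=\{1,\dots,k\}$.

We begin by reading off two families of entries of $D_k=D_k(\Sigma,B)$. For $i\le k<j$, the entry with row set $[k]$ and column set $([k]\setminus\{i\})\cup\{j\}$ is $\pm\pi_kb_{ij}/\sigma_i$. These entries lie in one row of $D_k$. Together with the transposed argument, this gives
$$
\sum_{i\le k<j}\frac{b_{ij}^2}{\sigma_i^2}\le\nu^2,\qquad
\sum_{j\le k<i}\frac{b_{ij}^2}{\sigma_j^2}\le\nu^2,\qquad k\le p. \tag{2.4}
$$

Now let $\tau_k=\sum_{l\le k}b_{ll}/\sigma_l$. The Schur complement of the leading block of order $k-1$ in $\Sigma+tB$ equals the trailing block up to $O(t^2)$. Hence, for $i,j\ge k$, the entry of $D_k$ with row set $[k-1]\cup\{i\}$ and column set $[k-1]\cup\{j\}$ is
$$
\pi_{k-1}\,(b_{ij}+\tau_{k-1}\Sigma_{ij}). \tag{2.5}
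$$
For $i=j=k$ this is $\pi_k\tau_k$, so $|\tau_k|\le\nu$ for $k\le p$. The entries (2.5) form a submatrix of $D_k$, and therefore
$$
\|B(k{:}m,\,k{:}n)\|\le2\nu\sigma_k,\qquad k\le p. \tag{2.6}
$$

By (2.4) and Theorem 2.6, there is an $n\times n$ matrix $Y^0$ with $\|Y^0\|\le\nu$ whose entries above the diagonal are $b_{ij}/\sigma_i$ for $i\le p$ and zero for $i>p$. Indeed, for $k>p$ the nonzero part of the $k$th corner is a submatrix of the $p$th corner. Similarly, there is an $m\times m$ matrix $X^0$ with $\|X^0\|\le\nu$ whose entries below the diagonal are $b_{ij}/\sigma_j$ for $j\le p$ and zero for $j>p$.

Let $\Sigma_p$ be $\Sigma$ with all but its first $p$ diagonal entries set to zero. Let $R^0$ be $B$ with its first $p$ rows and first $p$ columns set to zero. Then
$$
T=B-R^0-X^0\Sigma_p-\Sigma_pY^0
$$
vanishes outside its leading $p\times p$ block. In that block, $t_{ij}=-x^0_{ij}\sigma_j$ for $i<j$ and $t_{ij}=-\sigma_iy^0_{ij}$ for $i>j$.

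Partition $[p]$ into the consecutive classes
$$
I_a=\{i\le p:\ 2^{-a-1}\sigma_1<\sigma_i\le2^{-a}\sigma_1\},\qquad a\ge0,
$$
some of which may be empty, and let $S_a=\operatorname{diag}(\sigma_i)_{i\in I_a}$. Define block matrices by
$$
Y^1_{ab}=S_a^{-1}T_{ab}\quad(a\le b),\qquad X^1_{ba}=T_{ba}S_a^{-1}\quad(a<b),
$$
with all other entries zero. Then $T=X^1\Sigma_p+\Sigma_pY^1$.

By (2.6), $\|T_{aa}\|\le4\nu\|S_a\|$, so $\|Y^1_{aa}\|\le8\nu$. For $a<b$ we have $T_{ab}=-X^0_{ab}S_b$ and $T_{ba}=-S_bY^0_{ba}$, so
$$
\|Y^1_{ab}\|,\ \|X^1_{ba}\|\le2^{1-(b-a)}\nu .
$$
A matrix supported on one block diagonal has the norm of its largest block. Summing over $b-a$ gives $\|Y^1\|\le10\nu$ and $\|X^1\|\le2\nu$.

Set $X=X^0+X^1$, $Y=Y^0+Y^1$, and
$$
R=R^0-X(\Sigma-\Sigma_p)-(\Sigma-\Sigma_p)Y .
$$
Then $B=X\Sigma+\Sigma Y+R$, $\|X\|\le3\nu$, and $\|Y\|\le11\nu$. By (2.6), $\|R\|\le2\nu\sigma_p+14\nu\sigma_p$.

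Under the final hypothesis of the lemma, $\Sigma=\Sigma_p$. Also $R^0=0$, either trivially or by (2.5) with $k=p+1$. Hence $R=0$. ∎

#### 2.2.3. Proof of Theorem 2.2

We may assume that $x\ne0$. Write $x=t_1h$ with $t_1=\kappa\|x\|=\varepsilon/(c_0L)$. Since $\|f_k(0)\|=1$, Lemma 2.5 gives $0.97\le\|f_k(t)\|\le1.03$ on $[0,t_1]$ for $k\le p$. On this interval we therefore have
$$
\operatorname{rank}G(t)\ge p,\qquad \sigma_p(G(t))\le1.07\,\sigma_p(A),\qquad
\|D_k(G(t),G'(t))\|\le92L\,\pi_k(G(t)).
$$
For each $t\in[0,t_1]$, Lemma 2.7 yields
$$
G'(t)=X_tG(t)+G(t)Y_t+R_t,\qquad \|X_t\|,\|Y_t\|\le\beta,\quad\|R_t\|\le\chi,
$$
where $\beta=1012L$ and $\chi=1600L\sigma_p(A)$. Under the rank condition, $G(t)$ has rank $p$ and its minors of order $p+1$ vanish identically, so we can take $\chi=0$. In the symmetric case we average this equation with its transpose, so that $Y_t=X_t^T$.

Let $\xi>0$. Freeze $X_t$ and $Y_t$ at the left endpoints of a sufficiently fine partition of $[0,t_1]$. By uniform continuity of $G$ and $G'$, the resulting step functions $X(t)$ and $Y(t)$ satisfy $\|G'-XG-GY\|\le\chi+\xi$.

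Solve $P'=XP$ and $Q'=QY$ with $P(0)=I$ and $Q(0)=I$. Then
$$
\|P-I\|,\ \|Q-I\|\le e^{\beta t}-1,\qquad \|P^{-1}\|,\ \|Q^{-1}\|\le e^{\beta t},
$$
and, between the partition points,
$$
(P^{-1}GQ^{-1})'=P^{-1}(G'-XG-GY)\,Q^{-1}.
$$
Integration gives $A(x)=P(t_1)(A+R)Q(t_1)$ with $\|R\|\le t_1e^{2\beta t_1}(\chi+\xi)$. In the symmetric case $Q=P^T$, so $R$ is symmetric.

Now let $\xi\to0$ and pass to a convergent subsequence of the triples $(P(t_1),R,Q(t_1))$. Since $\beta t_1\le0.26\varepsilon$ and $t_1\chi\le0.4\,\varepsilon\sigma_p(A)$, the limit satisfies (2.1), with $R=0$ if $\chi=0$. The bounds for the vectors follow from Lemma A.1. ∎

## 3. Accuracy of the computed vectors

In this section, we apply Theorem 2.2 with rounding errors as the data. The output of an iterative algorithm is not a polynomial of low degree in all its rounding errors, and it may not even be continuous in them. We therefore vary the errors of one step at a time and let the algorithm finish in exact arithmetic.

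### 3.1. Reduction algorithms and assumptions

We use the standard model $\operatorname{fl}(a\circ b)=(a\circ b)(1+\delta)$, and likewise for square roots, where each $\delta$ is arbitrary subject to a bound on its modulus [11, Chap. 2]. Two nonnegative numbers *agree within a factor $K$* if each is at most $K$ times the other.

**Assumption 3.1.** *Let $A\in\mathbb R^{m\times n}$ have rank $r\ge1$. A run of an algorithm at precision $u$ produces matrices $M_0=A,M_1,\dots,M_S$, and the following hold for some $\kappa>0$ and each step $s$.*

*(B1) $M_s=P_s(\delta_s)$, where $\delta_s$ collects the errors of step $s$ and $\|\delta_s\|\le u$ in some norm. Here $P_s$ is a matrix polynomial of degree at most $d_s$, where $d_s\ge1$, and $P_s(0)=U_s^TM_{s-1}V_s$ with $U_s,V_s$ orthogonal. The choice of $P_s$ may depend in any way on the preceding computation.*

*(B2) Suppose that step $s$ commits an error $\delta$ with $\|\delta\|\le1/\kappa$ in place of $\delta_s$, and that all later errors are zero. Then the algorithm returns values $\widehat\sigma_j(s,\delta)$ that agree with $\sigma_j(P_s(\delta))$ within a factor $e^{1/(4r)}$, for all $j$.*

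*(B3) These values agree with $\sigma_j(A)$ within a factor $e^{\kappa\max\{u,\|\delta\|\}}$, for all $j$.*

Condition (B2) asks only that the algorithm deliver a few correct digits in exact arithmetic. Condition (B3) is an instance of the usual kind of theorem about the computed values. Indeed, suppose their relative errors are at most $\kappa\eta$ whenever all errors are at most $\eta$, for every $u\le\eta\le1/\kappa$. If $\kappa u\le1/2$, then (B3) holds with $2\kappa$ in place of $\kappa$. Neither condition mentions singular vectors or backward errors.

**Theorem 3.2.** *Let Assumption 3.1 hold, and suppose that*
$$
\varepsilon:=c_0\,r\kappa u\sum_{s=1}^S(d_s+\log r)\le1 .
$$
*Then, with $U=U_1\cdots U_S$ and $V=V_1\cdots V_S$,*
$$
UM_SV^T=(I+E)A(I+F),\qquad\|E\|,\|F\|\le2\varepsilon. \tag{3.1}
$$
*Consequently, for $j\le r$,*
$$
\max\big\{\sin\angle(Uu_j(M_S),\mathcal U_J),\ \sin\angle(Vv_j(M_S),\mathcal V_J)\big\}\le\frac{30\,\varepsilon}{\operatorname{rg}(j,J)} .
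$$
*If all $P_s(\delta)$ are symmetric and $U_s=V_s$, then we can take $F=E^T$.*

### 3.2. Bounding the backward error

*Proof of Theorem 3.2.* Fix $s$. By (B2) and (B3), $\sigma_j(P_s(\delta))$ and $\sigma_j(A)$ agree within a factor
$$
\exp\big(1/(4r)+\kappa u+\kappa\|\delta\|\big),\qquad\|\delta\|\le1/\kappa .
$$
In particular, $P_s(\delta)$ has rank $r$. We use this comparison once at $\delta$ and once at $0$. Since $2\kappa u\le1/(2r)$, we obtain
$$
\sigma_j(P_s(\delta))\le e^{1/r+\kappa\|\delta\|}\,\sigma_j(P_s(0)).
$$
Thus $P_s$ satisfies Assumption 2.1 with $p=r$, as well as the rank condition. Theorem 2.2 gives
$$
M_s=(I+E_s)\,U_s^TM_{s-1}V_s\,(I+F_s),\qquad
\|E_s\|,\|F_s\|\le\varepsilon_s:=c_0r(d_s+\log r)\kappa u,
$$
with $F_s=E_s^T$ in the symmetric case.

We compose these identities and move the orthogonal factors to the outside. This replaces each $E_s$ and $F_s$ by an orthogonally similar matrix. We obtain (3.1) because
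$$
\prod_s(1+\varepsilon_s)-1\le e^\varepsilon-1\le2\varepsilon .
$$
Lemma A.1 gives the bounds for the vectors. ∎

### 3.3. The mixed-precision Jacobi algorithm

We now verify (B1) and (B2) for the algorithm of [12], [18]. We allow an indefinite matrix and an arbitrary pivot rule.

**Algorithm 1** (mixed-precision Jacobi algorithm).

*Input:* a nonsingular symmetric $A\in\mathbb R^{n\times n}$, precisions $u_h\le u$, a preconditioner $\widetilde Q$ with $\|\widetilde Q^T\widetilde Q-I\|\le\omega$, and a tolerance $\tau$.

1. Compute the upper triangle of $\widetilde Q^T(A\widetilde Q)$ at precision $u_h$, round it to precision $u$, and extend it to a symmetric matrix $M$.
2. Until $|m_{ij}|\le\tau\sqrt{|m_{ii}m_{jj}|}$ for all $i\ne j$, choose a pivot $m_{ab}\ne0$ with $a\neq b$ and compute, at precision $u$ and with $\operatorname{sign}(0)=1$,
$$
\zeta=\frac{m_{bb}-m_{aa}}{2m_{ab}},\qquad
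\mathsf t=\frac{\operatorname{sign}\zeta}{|\zeta|+\sqrt{1+\zeta^2}},\qquad
\mathsf c=\frac1{\sqrt{1+\mathsf t^2}},\qquad \mathsf s=\mathsf c\mathsf t .
$$
Then, preserving symmetry, replace $(m_{aa},m_{bb},m_{ab})$ by $(m_{aa}-\mathsf tm_{ab},\,m_{bb}+\mathsf tm_{ab},\,0)$. For $i\ne a,b$, replace $(m_{ia},m_{ib})$ by $(\mathsf cm_{ia}-\mathsf sm_{ib},\,\mathsf sm_{ia}+\mathsf cm_{ib})$.
3. Return the sorted diagonal entries $\widehat\lambda_j$ and the corresponding columns $\widehat q_j$ of $\widehat Q$. Here $\widehat Q$ is the computed product of $\widetilde Q$ and the accumulated rotations.

A run has *level $\eta$* if its working-precision errors are at most $\eta$ and its high-precision errors are at most $\eta u_h/u$.

**Corollary 3.3.** *Let $\kappa\ge1$ and $\omega,\tau\le\kappa u$. Suppose that, for every $\eta\in[u,1/\kappa]$, every run of level $\eta$ with no errors after the $N$th rotation terminates with*
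$$
|\widehat\lambda_j-\lambda_j(A)|\le\kappa\eta\,|\lambda_j(A)|,\qquad j=1,\dots,n. \tag{3.2}
$$
*Then every run of level $u$ that stops after at most $N$ rotations satisfies*
$$
\sin\angle(\widehat q_j,\mathcal Q_J)\le c_1\,\frac{n(n+N)(1+\log n)\,\kappa u}{\operatorname{rg}(j,J)},
$$
*where $c_1$ is an absolute constant.*

*Proof.* Let $\varepsilon_*=n(n+N)(1+\log n)\kappa u$. We may assume that $\varepsilon_*$ is smaller than any given absolute constant, since otherwise the bound is trivial for large $c_1$. We verify Assumption 3.1 with $M_0=\widetilde A:=\widetilde Q^TA\widetilde Q$.

The first step is line 1. Its result is a polynomial of degree at most $2n+1$ in its rounding errors, and it equals $\widetilde A$ when they vanish. We use the maximum norm, after multiplying the high-precision errors by $u/u_h$.

Each further step is one rotation. Let $\mathsf t,\mathsf c,\mathsf s$ be the exact parameters for the current matrix. The only subtraction in their formulas involves two stored entries. Hence the computed parameters are
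$$
\mathsf t(1+\theta_1),\quad\mathsf c(1+\theta_2),\quad\mathsf s(1+\theta_3),\qquad|\theta_i|\le c_2u,
$$
for an absolute constant $c_2\ge1$. Let $\delta$ consist of the $\theta_i/c_2$ and the rounding errors in the updates, with the maximum norm. The new matrix has degree at most $3$ in $\delta$, and at $\delta=0$ it is the exact rotation of the old one. This proves (B1).

Conversely, any $\delta$ with $c_2\|\delta\|\le1/10$ can be produced in the standard model. When forming $\mathsf t,\mathsf c,\mathsf s$, commit errors only in the last operation of each formula, namely
$$
\theta_1,\qquad
(1+\theta_2)\sqrt{\frac{1+\mathsf t^2(1+\theta_1)^2}{1+\mathsf t^2}}-1,\qquad
\frac{1+\theta_3}{(1+\theta_1)(1+\theta_2)}-1 .
$$
These have modulus at most $4c_2\|\delta\|$. So each modified run in (B2) is a run of level $\max\{u,4c_2\|\delta\|\}$ with no errors after the $N$th rotation.

By Ostrowski's theorem (Appendix A), the singular values of $\widetilde A$ and $A$ agree within a factor $e^{2\omega}$. Hence (3.2) gives (B3), with $16c_2\kappa$ in place of $\kappa$ and with the sorted $|\widehat\lambda_j|$ as the returned values.

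At the end of a modified run, $M$ is orthogonally similar to $P_s(\delta)$, satisfies the stopping criterion, and has a nonzero diagonal by (3.2). Lemma B.1 and Ostrowski's theorem then give (B2), because $n^2\tau\le\varepsilon_*$ is small.

Theorem 3.2 now shows that the final matrix of the given run satisfies
$$
VMV^T=(I+E)\widetilde A(I+E)^T,\qquad\|E\|=O(\varepsilon_*),
$$
where $V$ is the product of the exact rotations. In particular, $M$ is nonsingular. Its diagonal part $\widehat\Lambda$ is then nonsingular too, since a zero diagonal entry would force a zero row by the stopping criterion. Rounding errors in that test at most double $\tau$, so Lemma B.1 gives
$$
M=(I+Z)\widehat\Lambda(I+Z)^T,\qquad\|Z\|\le2n\tau .
$$

Write $\widetilde Q=HW$, with $W$ orthogonal, $H$ symmetric positive definite, and $\|H-I\|\le\omega$. Combining the last two displays gives
$$
(WV)\widehat\Lambda(WV)^T=PAP^T,\qquad\|P-I\|=O(\varepsilon_*).
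$$
Lemma A.1 therefore bounds the errors in the columns of $WV$. The standard analysis of matrix products and plane rotations [11, sects. 3.5 and 19.6] gives, before sorting,
$$
\|\widehat Q-WV\|=O\big(\omega+(n^2+\sqrt nN)u\big)=O(\varepsilon_*).
$$
Since $\operatorname{rg}(j,J)\le1$, this last error can be absorbed into $c_1$. ∎

**Remark 3.4.** Corollary 3.3 is an implication. It does not assert (3.2), and it does not replace the explicit bounds of [18]. An eigenvalue analysis that is stated only for $\eta\le\eta_0$ transfers with $\kappa\ge1/\eta_0$. This matters for analyses such as [12], which assume that $u\|A\|\|A^{-1}\|$ is small.

The stopping criterion also matters. Criteria based on quadratic eigenvalue bounds, such as that of Shao and Nakatsukasa [16], can stop before the matrix is numerically diagonal. The vector bound in Theorem 3.2 concerns the vectors of the final matrix, which then need not be close to coordinate vectors.

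## 4. Sharpness

We show in this section that the dependence on $r$ and $d$ in Theorem 2.2 is optimal.

**Theorem 4.1.** *Let $r\ge4$ and $d\ge1$ be integers, and let $\kappa=18$. There is an $(r+1)\times r$ matrix polynomial $A(t)$ of degree at most $d$ and rank $r$ such that, for all $j$,*
$$
|\sigma_j(A(t))-\sigma_j(A(0))|\le\kappa|t|\,\sigma_j(A(0))\quad(|t|\le1/\kappa),\qquad\operatorname{rg}(j,\{j\})\ge\tfrac12,
$$
*and its last left singular vector satisfies*
$$
\|u_r'(0)\|\ge\frac{\kappa\,r(d+\log r)}{240}.
$$

Thus (2.2) is sharp up to a constant. By Lemma A.1, so is the bound on $E$ and $F$ in (2.1).

### 4.1. Graded matrices with prescribed minors

Let $N=r-1$. By a *$d$-combination* of polynomials we mean a linear combination whose coefficients are real polynomials of degree at most $d$.

**Lemma 4.2.** *Let $\varphi_0=1$, and for $1\le k\le N$ let $\varphi_k$ be a $d$-combination of $\varphi_0,\dots,\varphi_{k-1}$. Let $\psi_1,\psi_2$ be $d$-combinations of $\varphi_0,\dots,\varphi_N$, and put $\psi=\psi_1+i\psi_2$. Suppose that the $\varphi_k$ and $\psi$ have no zeros in $[-1,1]$. Then there are $(r+1)\times r$ matrix polynomials $A_\rho(t)$ of degree at most $d$ such that, in $C^1[-1,1]$ as $\rho\downarrow0$,*
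$$
\rho^{-2(k-1)}\sigma_k\to\Big|\frac{\varphi_k}{\varphi_{k-1}}\Big|\quad(k\le N),\qquad
\rho^{-2N}\sigma_r\to\Big|\frac{\psi}{\varphi_N}\Big|,\qquad
u_r\to\pm\frac{(0,\dots,0,\psi_1,\psi_2)^T}{|\psi|}.
$$

*Proof.* Write $\varphi_k=\sum_{l<k}h_{kl}\varphi_l$. Let $G(t)$ have $k$th row $(h_{k0},\dots,h_{k,k-1},-1,0,\dots,0)$ for $k\le N$, and let its last two rows hold the coefficients of $\psi_1$ and $\psi_2$.

In the leading $k\times k$ block, add $\varphi_l$ times column $l+1$ to the first column, for $1\le l<k$. That column becomes $(0,\dots,0,\varphi_k)^T$, so the determinant of the block is $\varphi_k$. In the same way, the two minors of order $r$ that contain the first $N$ rows are $\psi_1$ and $\psi_2$. Set
$$
A_\rho=\operatorname{diag}(1,\rho,\dots,\rho^{N-1},\rho^N,\rho^N)\;G\;\operatorname{diag}(1,\rho,\dots,\rho^N).
$$

The matrix $\rho^{-k(k-1)}C_k(A_\rho(t))$ is polynomial in $(t,\rho)$. At $\rho=0$ its only nonzero entry is $\varphi_k$ if $k\le N$. For $k=r$ it is a single column, whose entries are $\psi_1$, $\psi_2$, and zeros. In both cases it has rank one at $\rho=0$. Its largest singular value and the associated left singular vector are therefore smooth near $[-1,1]\times\{0\}$.

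For $\rho>0$ these are $\rho^{-k(k-1)}\pi_k(A_\rho)$ and $\pm u_1\wedge\dots\wedge u_k$. The claims follow because $\sigma_k=\pi_k/\pi_{k-1}$ and, up to sign, $u_r$ is the contraction of $u_1\wedge\dots\wedge u_r$ with $u_1\wedge\dots\wedge u_N$. ∎

### 4.2. Proof of Theorem 4.1

We give two choices in Lemma 4.2. In both, the logarithmic derivatives of all $|\varphi_k/\varphi_{k-1}|$ and of $|\psi/\varphi_N|$ are at most $2\pi+2<9$ in modulus on $[-1,1]$. For small $\rho$, the singular values of $A_\rho(t)$ and $A_\rho(0)$ then agree within a factor $e^{9|t|}$. This gives the required bound with $\kappa=18$. The relative gaps tend to $1$, and $\|u_r'(0)\|\to|(\arg\psi)'(0)|$.

*The term $r\log r$.* Let $K=\lfloor N/2\rfloor$, and define
$$
w_k(t)=\prod_{l=1}^k\Big(1+\frac{k^2t^2}{l^2}\Big),\qquad
\varphi_{2k}=w_k,\qquad\varphi_{2k+1}=\Big(1+\frac t2\Big)w_k,\qquad
\psi=\prod_{l=1}^K\Big(1+\frac{iKt}{l}\Big)^2 .
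$$
Since $\deg\varphi_k=k$ and $\deg\psi\le N$, the required combinations exist with coefficients of degree at most $1$. Also $|\psi|=w_K$ on the real line. We have
$$
\Big(\log\frac{w_k}{w_{k-1}}\Big)'=\frac{2t}{1+t^2}+\int_{k-1}^k\sum_{l=1}^{k-1}\frac{4stl^2}{(l^2+s^2t^2)^2}\,ds .
$$
With $a=s|t|$, the modulus of the sum is at most $\sum_{l\ge1}4a/(l^2+a^2)\le2\pi$. The first term has modulus at most $1$, and so does $(\log(1+t/2))'$. This proves the bound on the logarithmic derivatives. Finally,
$$
(\arg\psi)'(0)=2K\sum_{l=1}^K\frac1l\ge(r-2)\log\frac r2\ge\frac{r\log r}{4}.
$$

*The term $rd$.* Let $\varphi_k=1+t^{kd}/(4kd)$ for $k\ge1$, so that $|\varphi_k'/\varphi_k|\le1/3$. Each $\varphi_k$ is a $d$-combination of its predecessors. Every real polynomial of degree at most $D=rd$ is a $d$-combination of $\varphi_0,\dots,\varphi_N$.

Let $\psi$ be the Taylor polynomial of degree $D$ of $e^{i\mu t}$, where $\mu=D/8$. On $[-1,1]$,
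$$
|\psi-e^{i\mu t}|\le(e/8)^{D+1}\le\tfrac12,\qquad
\psi'=i\mu\Big(\psi-\frac{(i\mu t)^D}{D!}\Big).
$$
Hence $|(\log|\psi|)'|\le2\mu(e/8)^D\le1$, and $(\arg\psi)'(0)=rd/8$.

The larger of $rd/8$ and $(r\log r)/4$ is at least $r(d+\log r)/12$. Since $\kappa/240<1/12$, a sufficiently small $\rho$ completes the proof. ∎

### 4.3. The role of the hypotheses

Three natural weakenings of (A2) fail.

*A bound only for very small perturbations.* Let $\mu\ge1$. The eigenvalues of $\begin{bmatrix}3&\mu t\\ \mu t&1\end{bmatrix}$ have relative changes at most $|t|$ for $|t|\le\mu^{-2}$. Its eigenvectors rotate with speed $\mu/2$ at $t=0$.

*A bound only for the smallest values.* Let $A(t)=I+yy^T$ with $y=(1,\mu t)^T$. The smallest eigenvalue is $1$ for all $t$, with relative gap at least $1/3$. Its eigenvector rotates with speed $\mu$ at $t=0$. This contrasts with the largest values, which Theorem 2.2 treats on their own.

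*A bound by a constant factor.* In Lemma 4.2 with $d=1$ and $N\ge2$, take
$$
\varphi_1=1+t/2,\qquad\varphi_k=1+2^{k-2}t^2\quad(k\ge2),\qquad\psi=(1+i2^{(N-2)/2}t)^2 .
$$
Here $\varphi_2=1+2t(\varphi_1-1)$, $\varphi_k=2\varphi_{k-1}-1$ for $k\ge3$, and $|\psi|=\varphi_N$. For small $\rho$, every singular value stays within a factor $5$ of its initial value on $[-1,1]$. Nevertheless $\|u_r'(0)\|\to2^{N/2}$, so this weaker hypothesis allows an exponential loss.

## 5. Conclusion

For polynomial data, a relative error bound $\kappa\eta$ for the singular values, valid for all $\eta\le1/\kappa$, forces small perturbations to be multiplicative. Relative gap bounds for singular vectors and eigenvectors follow, with the optimal loss $r(d+\log r)$. The implication extends to orthogonal reduction algorithms that satisfy Assumption 3.1, at the cost of a sum over the steps. For such algorithms, a proof that the values are accurate already yields a multiplicative backward error.

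We have not determined the optimal dependence on the number of steps in Theorem 3.2. Nor have we treated eigenvectors of nonsymmetric matrices, where an ill-conditioned polynomial similarity can move the vectors while fixing every eigenvalue.

## Appendix A. Angles under multiplicative perturbations

The following lemma combines the additive argument of Davis and Kahan [8] with the multiplicative arguments of [10] and [14]. We use Ostrowski's theorem [13, Thm. 4.5.9]: for symmetric $H$ and nonsingular $P$, $\lambda_j(PHP^T)=\theta_j\lambda_j(H)$ with $\sigma_{\min}(P)^2\le\theta_j\le\sigma_{\max}(P)^2$.

**Lemma A.1.** *(i) Let $H$ and $R$ be symmetric, and let $\widetilde H=P(H+R)P^T$, where $\|P-I\|\le\varepsilon$ and $\|R\|\le\varepsilon|\lambda_j(H)|$. Then every eigenvector $\widetilde q$ of $\widetilde H$ for $\lambda_j(\widetilde H)$ satisfies $\sin\angle(\widetilde q,\mathcal Q_J)\le10\varepsilon/\operatorname{rg}(j,J)$, where $\mathcal Q_J$ and the gap refer to $H$.*

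*(ii) Let $\widetilde A=(I+E)(A+R)(I+F)$, where $\|E\|,\|F\|\le\varepsilon$ and $\|R\|\le\varepsilon\sigma_j(A)$. Then the sines of the angles between the $j$th left and right singular vectors of $\widetilde A$ and the spaces $\mathcal U_J$ and $\mathcal V_J$, respectively, are at most $15\varepsilon/\operatorname{rg}(j,J)$.*

*Proof.* (i) Let $\gamma=\operatorname{rg}(j,J)$ and $\|\widetilde q\|=1$. We may assume that $\varepsilon\le\gamma/10$. The theorems of Weyl and Ostrowski give
$$
|\widetilde\lambda_j-\lambda_j|\le\big((1+\varepsilon)^3-1\big)|\lambda_j|\le0.34\gamma|\lambda_j| .
$$
Hence $|\widetilde\lambda_j-\lambda_i|\ge0.66\gamma(|\lambda_i|+|\lambda_j|)$ for $i\notin J$. From the identity
$$
\widetilde H-H=(I-P^{-1})\widetilde H+H(P^T-I)+RP^T
$$
we obtain
$$
(\widetilde\lambda_j-\lambda_i)\,q_i^T\widetilde q
=\widetilde\lambda_j\,q_i^T(I-P^{-1})\widetilde q+\lambda_i\,q_i^T(P^T-I)\widetilde q+q_i^TRP^T\widetilde q .
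$$
Divide by $\widetilde\lambda_j-\lambda_i$ and take the 2-norm over $i\notin J$. This gives
$$
\sin\angle(\widetilde q,\mathcal Q_J)\le\frac{1.34/0.9+1+1.1}{0.66}\cdot\frac\varepsilon\gamma\le\frac{10\varepsilon}{\gamma}.
$$

(ii) Apply (i) to $H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$, with $R$ embedded in the same way and $P=\operatorname{diag}(I+E,(I+F)^T)$. The nonpositive eigenvalues of $H$ have relative gap $1$ from $\sigma_j$. The relevant eigenvectors are $(u_i^T,v_i^T)^T/\sqrt2$, so $\mathcal Q_J\subseteq\mathcal U_J\oplus\mathcal V_J$. Each of the two sines is therefore at most $10\sqrt2\,\varepsilon/\operatorname{rg}(j,J)$. ∎

## Appendix B. The stopping criterion

The next lemma is a multiplicative form of the fact that a scaled diagonally dominant matrix has eigenvalues close to its diagonal entries [2].

**Lemma B.1.** *Let $M\in\mathbb R^{n\times n}$ be symmetric with nonsingular diagonal part $\Lambda$. Suppose that $|m_{ij}|\le\tau\sqrt{|m_{ii}m_{jj}|}$ for $i\ne j$, where $n\tau\le0.4$. Then $M=(I+Z)\Lambda(I+Z)^T$ with $\|Z\|\le n\tau$.*

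*Proof.* After a symmetric permutation, $M=D(\Gamma+\Omega)D$, where $D=|\Lambda|^{1/2}$ has a nonincreasing diagonal, $\Gamma=\operatorname{sign}\Lambda$, and $\|\Omega\|_F\le\alpha:=n\tau$.

For symmetric $B$, let $\operatorname{low}(B)$ be its strictly lower triangular part plus half its diagonal. Then $\|\operatorname{low}(B)\|_F\le\|B\|_F/\sqrt2$. Since $(\alpha+\alpha^2)/\sqrt2\le\alpha$, the continuous map
$$
K\mapsto\operatorname{low}(\Omega-K\Gamma K^T)\,\Gamma
$$
sends the set of lower triangular matrices with $\|K\|_F\le\alpha$ into itself. By Brouwer's theorem it has a fixed point $K$.

This fixed point satisfies $K\Gamma+\Gamma K^T=\Omega-K\Gamma K^T$, that is, $\Gamma+\Omega=(I+K)\Gamma(I+K)^T$. Take $Z=DKD^{-1}$. The ordering of $D$ gives $|z_{ij}|\le|k_{ij}|$, so $\|Z\|\le\alpha$. ∎
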